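# On the Supports of Individual Directions in Sparse CCA: Information Theoretic Limits and Polynomial Time Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laha and Mukherjee recover the union of the supports of sparse canonical directions. Their method needs an estimate of a precision matrix, and its signal requirement grows with the density of that matrix. We remove both restrictions in their sub-Gaussian model, and we recover the support of each direction separately, which they left open. The separate problem has its own threshold. A direction of the second view with correlation gap $\delta$ can be recovered at signal strength of order $\sqrt{\log q/n}+\delta^{-1}(n^{-1/2}+s_x\log p/n)$, provided $s_y\log q\lesssim n\delta$. Here $p$ and $s_x$ are the dimension and sparsity of the *other* view. We prove a matching lower bound for $s_x\le p^{1/2-\epsilon}$. The method runs in polynomial time when $n\gtrsim s_xs_y\log(e+(p+q)/n)$. For $p+q\asymp n$ this reaches sparsity of order $\sqrt n$ with unknown, unstructured covariances, which settles a second question of theirs.

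## I. Introduction

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors by a ranked list of pairs of directions. We observe $n$ independent copies of a centered pair $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Its cross-covariance has rank $r$ and factors as
$$\Sigma_{xy}=\Sigma_xU\Lambda V^T\Sigma_y,\qquad U^T\Sigma_xU=V^T\Sigma_yV=I_r .$$
The diagonal entries $\Lambda_1\ge\dots\ge\Lambda_r$ of $\Lambda$ are the canonical correlations. The columns $u_i,v_i$ of $U,V$ are the canonical directions. In sparse CCA, $U$ and $V$ have at most $s_x$ and $s_y$ nonzero rows.

Laha and Mukherjee [1] studied recovery of the *joint* support, that is, the set of nonzero rows of $V$. Let $s(\Sigma_y^{-1})$ be the largest number of nonzero entries in a column of $\Sigma_y^{-1}$. Their Theorem 1 takes accurate estimators of $U$ and $\Sigma_y^{-1}$ as input. It succeeds at signal strength
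$$\xi_n\sqrt{s(\Sigma_y^{-1})\log(p+q)/n},$$
where $\xi_n\gtrsim1$ depends on the precision estimator. Their lower bound is of order $\sqrt{\log(q-s_y)/n}$. For dense $\Sigma_y^{-1}$ and $q\ge n$, the upper bound is vacuous. They ask whether the supports of the individual $v_i$ can be recovered. They also ask whether sparsity $\sqrt n$ can be reached in polynomial time with unknown covariances.

Related work does not answer these questions.

- Gao, Ma and Zhou [2] treat estimation in $\ell_2$-type losses, as do Xu, Wang and Eldar [3] in the whitened rank-one model.
- Wu et al. [4] recover the joint support under an incoherence condition. They need $n\gtrsim(s_x+s_y)s_xs_y\log(p+q)$ and signal strength $\sqrt{s_xs_y\log(p+q)/n}$.
- Laha et al. [5] de-bias the leading pair under further sparsity assumptions.
- In sparse PCA, the support guarantees of [6] and [7] concern the union of the supports.

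### A. Summary of Main Results

*1) General methodology.* Theorem 1A recovers the joint support at signal strength $\sqrt{\log q/n}$, with no structure on $\Sigma_y^{-1}$ and no eigengap. Our main result, Theorem 1B, recovers the support of a single $v_i$ at signal strength
$$\sqrt{\frac{\log q}{n}}+\frac1\delta\Big(\frac1{\sqrt n}+\frac{s_x\log p}{n}\Big),\tag{1}$$
provided $s_y\log q\lesssim n\delta$. Here $\delta$ separates $\Lambda_i$ from the other correlations. The other directions may have arbitrarily small nonzero entries.

*2) Information theoretic limits.* Theorem 2 shows that (1) is necessary when $s_x\le p^{1/2-\epsilon}$, already for Gaussian data with $r=2$ and identity marginal covariances. Individual recovery can therefore need a polynomially stronger signal than joint recovery.

*3) Computation.* Theorem 3 makes the whole procedure polynomial time when $n\gtrsim s_xs_y\log(e+(p+q)/n)$.

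Several ideas are borrowed. The reduction of CCA to regression appears in [2]. Our selection step is related to hard thresholding pursuit [8] and forward–backward selection [9]. Inverting a matrix almost without bias by a recursion on independent samples appears in [10]. The mixture in the lower bound comes from sparse signal detection [11] and from the estimation of explained variance [12]. The initializer uses Novikov's idea [13] of screening against seed coordinates before a spectral step.

### B. Notation

For a vector or matrix $M$, we write $M_k$ for its $k$th row and $D(M)$ for the set of its nonzero rows. The matrix $M_T$ has the rows outside $T$ set to zero, and $M_{I,J}$ has the entries outside $I\times J$ set to zero. The Euclidean and operator norms are both $\|\cdot\|$, the $l$th singular value is $\sigma_l$, and $\triangle$ is the symmetric difference. The two signal strengths are
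$$\mathrm{Sig}_y=\min_{k\in D(V)}\max_{i\le r}|V_{ki}|,\qquad \mathrm{Sig}(v_i)=\min_{k\in D(v_i)}|V_{ki}|.$$
We fix a confidence parameter $t\ge1$ and put
$$\lambda_x^2=\frac{\log(ep)+t}{n},\qquad\lambda_y^2=\frac{\log(eq)+t}{n}.$$
Positive constants $c,C,c_0,C_1,\dots$ depend only on the parameters $\mathcal B$ and $\kappa$ introduced next. Unnumbered constants may change between occurrences.

## II. Mathematical Formalism

**Definition 1.** For $\mathcal B>1$, the class $\mathcal M(r,s_x,s_y,\mathcal B)$ consists of the laws satisfying the following.

- **A1.** $\|a^TX\|_{\psi_2}\le\mathcal B$ and $\|b^TY\|_{\psi_2}\le\mathcal B$ for all unit vectors $a,b$.
- **A2.** $r\le\mathcal B$ and $\Lambda_r\ge1/\mathcal B$.
- **A3.** $|D(U)|\le s_x$ and $|D(V)|\le s_y$.
- **A4.** The eigenvalues of $\Sigma_x$ and $\Sigma_y$ lie in $[1/\mathcal B,\mathcal B]$.

The model of [1] has all correlation gaps at least $1/\mathcal B$, which forces $r\le\mathcal B$. It is therefore contained in $\mathcal M$ once $\mathcal B$ also bounds the sub-Gaussian norms. We treat $r$ and $\mathcal B$ as known, and write $\eta=\mathcal B^{-1}$ and $\gamma=\mathcal B^{-2}$.

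The sample is split into equal parts $O_1,\dots,O_4$. The first part supplies preliminary matrices $\hat U\in\mathbb R^{p\times r}$ and $\hat V\in\mathbb R^{q\times r}$. Put $A_x=U^T\Sigma_x\hat U$ and $A_y=V^T\Sigma_y\hat V$.

**Condition 1.** We call $\hat U$ a *$\kappa$-pilot* if $\|\hat U\|\le1$ and $\sigma_r(A_x)\ge\kappa$. The definition for $\hat V$ uses $A_y$.

Pilots need not be consistent. An estimator satisfying Condition 1 of [1] has $A_x$ within $1/2$ of a diagonal sign matrix, and has norm at most $\frac32\sqrt{\mathcal B}$. After normalization it is a $(3\sqrt{\mathcal B})^{-1}$-pilot.

## III. Main Results

### A. A General Method

Let $\Gamma=\Sigma_{yx}\hat U$. The population coefficient in the regression of $\hat U^TX$ on $Y$ is
$$\Theta=\Sigma_y^{-1}\Gamma=V\Lambda A_x,\qquad\text{so that}\quad D(\Theta)=D(V).\tag{2}$$
Let $P(T)$ be the population coefficient when only the variables in $T\subseteq[q]$ are used, and define
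$$W(T)=P(T)+\eta\{\Gamma-\Sigma_yP(T)\}.$$
On $T$, this matrix holds the regression coefficients. Off $T$, it holds the scaled covariances with the residual.

The model does not make $\mathbb E[X\mid Y]$ linear. Least squares can then have a bias of order $|T|/n$ (cf. [14]), which is too large for us when $|T|\gg\sqrt{n\log q}$. The following estimator avoids it.

**Algorithm 1 (Refit).** The input is a set $T$ and one part of the sample. Let $K=\lceil\mathcal B^2\log n\rceil$. Fix disjoint batches of sizes $n_j=\lfloor n(j^{-2}+K^{-1})/12\rfloor$, $j\le K$, the same for every $T$. Let $\hat\Gamma^j,\hat\Sigma_y^j$ be the empirical moments of batch $j$. Start from $M^K=0$. For $j=K,\dots,1$:

1. Set $W^j=M^j+\eta(\hat\Gamma^j-\hat\Sigma_y^jM^j)$.
2. Let $M^{j-1}$ be the projection of $(W^j)_T$ onto the Frobenius ball of radius $2\mathcal B^3$.

Return $\hat W(T)=W^1$.

**Algorithm 2 (Select$(\Phi,T_0,\theta)$).** Here $\Phi$ maps sets to matrices with $q$ rows. Start from $T=T_0$, repeat $\lceil256\mathcal B^6\log n\rceil$ times the update
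$$T\leftarrow T_0\cup\{k\in T:\|\Phi(T)_k\|>\theta/2\}\cup\{k\notin T:\|\Phi(T)_k\|>2\theta\},\tag{3}$$
and return $T$.

To isolate $v_i$ we must undo the mixing by $A_x$ in (2). Let $G_y=\Theta^T\Sigma_y\Theta$, let $G_x$ be its analogue with the views exchanged, and let $H=\hat U^T\Sigma_{xy}\hat V$. Then
$$G_y=A_x^T\Lambda^2A_x,\quad G_x=A_y^T\Lambda^2A_y,\quad H=A_x^T\Lambda A_y,\quad N:=HG_x^{-1}H^T=A_x^TA_x.$$
The generalized eigenvalues of $(G_y,N)$ are thus the $\Lambda_j^2$. The unit vector $z=A_x^{-1}e_i/\|A_x^{-1}e_i\|$ satisfies
$$G_yz=\Lambda_i^2Nz,\qquad\Theta z=\Lambda_iv_i/\|A_x^{-1}e_i\|.\tag{4}$$

**Algorithm 3 (RecoverDirection$(i,\theta)$).**

1. With Refit run on $O_2$, compute $T_y=\mathrm{Select}(\hat W,\emptyset,C_1\lambda_y)$ and $\Theta^0=\hat W(T_y)_{T_y}$.
2. From $O_3$ compute the empirical moments $\hat\Gamma$, $\hat H$ and $\hat g=\hat\Gamma-\hat\Sigma_y\Theta^0$. From now on run Refit on $O_4$. For $T\supseteq T_y$, let $\hat G_y(T)$ be the symmetric part of $(\Theta^0)^T\hat\Gamma+\hat g^T\hat W(T)_T$.
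3. Obtain $T_x$ and $\hat G_x=\hat G_x(T_x)$ in the same way with the views exchanged. Set $\hat N=\hat H\hat G_x^{-1}\hat H^T$.
4. Let $\hat z(T)$ be a unit generalized eigenvector of $(\hat G_y(T),\hat N)$ for the $i$th largest eigenvalue. Set $\Phi(T)=\hat W(T)\hat z(T)$.
5. Compute $\hat T=\mathrm{Select}(\Phi,T_y,\theta)$ and return $\hat D=\{k:|\Phi(\hat T)_k|>2\theta\}$.

If $\hat G_x$ or $\hat N$ is not positive definite, return $\emptyset$. Given the pilots, the cost is $O(n(p+q)\log n)$ operations.

The guarantee involves the numbers of weak rows,
$$w_x=\#\{k:0<\|U_k\|<C_2\lambda_x\}\le s_x,\qquad w_y=\#\{k:0<\|V_k\|<C_2\lambda_y\}\le s_y.$$

**Theorem 1.** *There are constants $c,C,C_1,C_2,C_3$ such that, for every law in $\mathcal M(r,s_x,s_y,\mathcal B)$, each assertion below holds with probability at least $1-Ce^{-t}$ given $O_1$.*

**A.** *If $\hat U$ is a $\kappa$-pilot and $s_y\lambda_y^2\le c$, then $|T_y\triangle D(V)|\le Cw_y$. In particular, $T_y=D(V)$ if $\mathrm{Sig}_y\ge C_2\lambda_y$.*

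**B.** *Let $\hat U,\hat V$ be $\kappa$-pilots. Let $\delta\in(0,1]$ satisfy $|\Lambda_i-\Lambda_j|\ge\delta$ for all $j\ne i$. Suppose $s_x\lambda_x^2\le c$ and $s_y\lambda_y^2\le c\delta$, and put $\Delta=\sqrt{t/n}+w_x\lambda_x^2$. If*
$$C_3(\lambda_y+\Delta/\delta)\le\theta\le\mathrm{Sig}(v_i)/C_3,\tag{5}$$
*then $\hat D=D(v_i)$. If $\Sigma_x$ is known, a different choice of $\hat G_x$ gives the same conclusion with $\Delta=\sqrt{t/n}+\sqrt{pt}/n$.*

**Remark 1 (Comparison with previous work).** We have $|D(V)|\,\mathrm{Sig}_y^2\le\|V\|_F^2\le\mathcal B^2$. Hence $\mathrm{Sig}_y\ge C\lambda_y$, with $C$ large, already implies the sparsity condition of part A for $s_y=|D(V)|$. Taking $t=\log(p+q)$ gives Theorem 1 of [1] without the factor $\xi_n\sqrt{s(\Sigma_y^{-1})}$, the precision estimator or the eigengap. Part B has no counterpart in [1].

*Main idea behind the proof of Theorem 1.* Refit has sub-Gaussian errors of size $n^{-1/2}$ in every fixed direction, down to probabilities $e^{-cn}$. We may therefore reuse the data at a set $T$ and pay only for the distance between $T$ and the target set. This makes (3) a contraction for a penalized population loss.

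Weak rows of $V$ bias $\hat G_y(T)$ by as much as $s_y\lambda_y^2$. However, the bias matrix annihilates $z$ as soon as $T\supseteq D(v_i)$. Updating the eigenvector together with the set removes its effect, which is why $s_y$ is absent from (5).

Two questions remain.

**Question 1.** Are the extra term $\Delta/\delta$ and the condition $s_y\lambda_y^2\le c\delta$ necessary?

**Question 2.** When can pilots be found, and when in polynomial time?

### B. Information Theoretic Lower Bounds: Answer to Question 1

For $3\le s\le p$ define
$$\psi(s,p)=\max_{1\le k\le s-2}k\log\Big(1+\frac{p-2}{k^2}\Big).$$
Then $\psi(s,p)\asymp s\log p$ when $s\le p^{1/2-\epsilon}$ for a fixed $\epsilon>0$, and $\psi(s,p)\asymp\sqrt p$ when $s\ge\sqrt p$.

**Theorem 2.** *Let $3\le s_x\le p$, $3\le s_y\le q$, $0<\delta\le1/16$ and $i\in\{1,2\}$. Let $\mathcal G(\sigma)$ be the set of Gaussian laws in $\mathcal M(2,s_x,s_y,4)$ with $\Sigma_x=I_p$, $\Sigma_y=I_q$, $\Lambda_1-\Lambda_2\ge\delta$ and $\mathrm{Sig}(v_i)\ge\sigma$. Then*
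$$\inf_{\hat D}\sup_{\mathbb P\in\mathcal G(\sigma)}\mathbb P\big(\hat D\ne D(v_i)\big)\ge2/5$$
*in each of the following cases, where $c$ is an absolute constant.*

**A.** $\displaystyle\sigma\le c\min\Big\{1,\ \sqrt{\frac{\log q}n}+\frac1\delta\Big(\frac1{\sqrt n}+\frac{\psi(s_x,p)}n\Big)\Big\}$.

**B.** *$i=2$, $\sigma\le1$ and $\psi(s_y,q)\ge1600\,n\delta$.*

Take $t$ to be a large constant in Theorem 1B, and use the pilots of Theorem 3A below. When $s_y\log q\le cn\delta$, the bounds identify the critical signal strength up to constants in two settings:

- For $s_x\le p^{1/2-\epsilon}$ it is (1), whether or not the covariances are known.
- For known $\Sigma_x$ and $\sqrt p\le s_x\le cn/\log p$, it is (1) with $\sqrt p$ in place of $s_x\log p$.

Part B shows that the condition $s_y\log q\lesssim n\delta$ cannot be relaxed in general when $s_y\le q^{1/2-\epsilon}$.

For example, let $p=q=n^2$, $s_x\asymp n^{0.9}$, $s_y=3$ and $\delta=1/16$. Then $D(V)$ is recoverable at signal strength $\sqrt{\log n/n}$, while $D(v_1)$ requires $n^{-0.1}\log n$. If $s_x$ and $s_y$ are exchanged, both thresholds are of order $\sqrt{\log n/n}$.

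*Main idea behind the proof of Theorem 2.* We let many coordinates of $X$ correlate faintly with both $Y_1$ and $Y_2$. These correlations are undetectable. Their squares nevertheless add up and rotate $v_1$ towards $v_2$, which changes its support.

### C. A Polynomial Time Algorithm: Answer to Question 2

In this subsection $\hat\Sigma=\hat\Sigma_{xy}$ is computed from $O_1$. Both constructions choose sets $I\subseteq[p]$ and $J\subseteq[q]$. They return as $\hat U,\hat V$ the leading $r$ left and right singular vectors of $\hat\Sigma_{I,J}$.

**Algorithm 4 (Seed).** Let $c_2$ be a small constant. Let $m\le p+q$ be the largest integer with $m\log(e(p+q)/m)\le c_2n$.

1. For each column $j$ of $\hat\Sigma$, let $I_j$ index its $\min(m,p)$ largest entries in absolute value. For each row $k$, define $J_k$ likewise, with $\min(m,q)$ entries.
2. Start from $I=J=\emptyset$. For $l=1,\dots,r$, find $(j,k)$ maximizing $\sigma_l(\hat\Sigma_{I\cup I_j,J\cup J_k})$, and add $I_j$ to $I$ and $J_k$ to $J$.

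**Theorem 3.** *There are $\kappa,c,c_2,C$, depending only on $\mathcal B$, with the following property. Let the law belong to $\mathcal M(r,s_x,s_y,\mathcal B)$, and let $s_x\lambda_x^2+s_y\lambda_y^2\le c$. With probability at least $1-Ce^{-t}$, both $\hat U$ and $\hat V$ are $\kappa$-pilots in either case below.*

**A.** *$(I,J)$ maximizes $\sigma_r(\hat\Sigma_{I,J})$ subject to $|I|\le s_x$ and $|J|\le s_y$.*

**B.** *$(I,J)$ is produced by Algorithm 4, and*
$$n\ge Cs_xs_y\log\big(e+(p+q)/n\big).\tag{6}$$

Algorithm 4 computes at most $rpq$ singular value decompositions and does not use $s_x$ or $s_y$.

**Corollary 1.** *Consider a law in $\mathcal M$ whose correlation gaps are all at least $1/\mathcal B$. Suppose that (6) holds and that every nonzero entry of $U$ and $V$ is at least $C\sqrt{\log(p+q)/n}$ in absolute value. Then all $2r$ supports $D(u_i),D(v_i)$ can be recovered in polynomial time, with probability at least $1-C/(p+q)$.*

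*Proof.* Take $t=\log(p+q)$ and $\delta=1/\mathcal B$. The signal condition gives $w_x=w_y=0$. By Remark 1 it also gives the sparsity conditions for the true support sizes. Apply Theorem 3B, and then Theorem 1B to each direction of each view. ∎

**Remark 2.** Corollary 2 of [1] recovers the joint support for Gaussian data with known covariances and known $s=s_x+s_y$. It requires $n\gtrsim s^2\max\{\log((p+q)/s^2),1\}$, which implies (6). For $p,q\asymp n$, condition (6) allows $s_x,s_y\le c\sqrt n$. The low degree bound in Theorem 3 of [1] is evidence that this balanced range cannot be enlarged by more than logarithmic factors.

## IV. Discussion

Joint recovery needs no information on the precision matrix. Assigning variables to individual directions has an additional cost, which is governed by the correlation gap and by the weak variables of the opposite view.

Our bounds leave some cases open. For unknown $\Sigma_x$ and $s_x\ge p^{1/2-o(1)}$, the last term of (1) need not match the lower bound. We have not shown that $s_y\log q\lesssim n\delta$ is necessary for the leading direction. The threshold $\theta$ must lie in the window (5), much like the cut-off in [1]. The constants are not optimized, and we have not studied the algorithms numerically.

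## Appendix A: Proof Preliminaries

A product of two sub-Gaussian variables is sub-exponential, whether or not they are independent. Bernstein's inequality and the usual net argument [15, Sections 2.7, 2.8 and 4.4] therefore give the following. Recall that $r$ is bounded.

**Fact 1.** Form empirical moments from $n'$ observations. For a fixed $M$ with $\|M\|_F\le C$, let $\xi=(\hat\Gamma-\Gamma)-(\hat\Sigma_y-\Sigma_y)M$. For fixed $Z,T,I,J$ and $x\ge1$, each of the bounds
$$|\langle Z,\xi\rangle|\le C\|Z\|_F\sqrt{\frac x{n'}},\qquad\|\xi_T\|_F\le C\sqrt{\frac{|T|+x}{n'}},$$
$$\|\hat H-H\|\le C\sqrt{\frac x{n'}},\qquad\|(\hat\Sigma_{xy}-\Sigma_{xy})_{I,J}\|\le C\sqrt{\frac{|I|+|J|+x}{n'}}$$
holds with probability at least $1-2e^{-x}$, provided the fraction in it is at most one.

We have $\|U\|,\|V\|\le\sqrt{\mathcal B}$ and $\|\Sigma_{xy}\|\le\mathcal B$. For pilots, $\|\Gamma\|_F\le\mathcal B^{3/2}$, and the singular values of $A_x,A_y$ lie in $[\kappa,\sqrt{\mathcal B}]$. The spectrum of $\eta\Sigma_y$ lies in $[\gamma,1]$, so $Q=I-\eta\Sigma_y$ has norm at most $1-\gamma$.

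For any matrix $\beta$ with $q$ rows, define
$$f_\beta(T)=\min_{D(M)\subseteq T}\eta\|\Sigma_y^{1/2}(\beta-M)\|_F^2 .$$
Let $P_\beta(T)$ be the minimizer, and let $W_\beta(T)=P_\beta(T)+\eta\Sigma_y(\beta-P_\beta(T))$. We drop the subscript when $\beta=\Theta$, in agreement with Section III-A. By linearity, $W_{\Theta z}(T)=W(T)z$. The normal equations give $W_\beta(T)_T=P_\beta(T)$. The function $f_\beta$ decreases as $T$ grows, and
$$\gamma\|\beta_{T^c}\|_F^2\le\gamma\|\beta-P_\beta(T)\|_F^2\le f_\beta(T)\le\|\beta_{T^c}\|_F^2.\tag{7}$$

## Appendix B: Proof of Theorem 1

Write $\lambda=\lambda_y$ and $\tau=\sqrt{s_y}\,\lambda$. The hypotheses give $\tau\le1$ and $n\ge1/c$, so $n$ may be assumed large. We use two lemmas, proved in Appendix E.

**Lemma 1.** *There is $c_1>0$ with the following property. Fix $S\subseteq[q]$ with $(|S|+1)\lambda^2\le c_1$, write $m(T)=|T\triangle S|$, and fix matrices $Z(T)\in\mathbb R^{q\times r}$. With probability at least $1-Ce^{-t}$, for all $T$ with $m(T)\lambda^2\le c_1$ and all nonempty $E\subseteq[q]$,*
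$$\|(\hat W(T)-W(T))_E\|_F^2\le C\lambda^2(|E|+m(T)),\tag{8}$$
$$\|Z(T)^T(\hat W(T)-W(T))\|\le C\|Z(T)\|_F\big(\sqrt{t/n}+\lambda\sqrt{m(T)}\big).\tag{9}$$

**Lemma 2.** *Fix $\beta$, $T_0$ and $\theta>0$. Put*
$$S=T_0\cup\{k:\|\beta_k\|\ge4\theta/\gamma\},\qquad w=|D(\beta)\setminus S|,\qquad F(T)=f_\beta(T)+\theta^2(|T|-|S|).$$
*Every $T\supseteq T_0$ satisfies*
$$F(T)\ge f_\beta(T)/2+\theta^2|T\triangle S|.\tag{10}$$
*Suppose also that, for every nonempty $E\subseteq T_0^c$,*
$$\|(\Phi(T)-W_\beta(T))_E\|_F^2\le2^{-15}\gamma^3\big(\theta^2|E|+F(T)\big).\tag{11}$$
*Then the set $T'$ produced by (3) satisfies $F(T')\le(1-\gamma^3/128)F(T)+7\theta^2w$.*

### Proof of part A

Use Lemma 2 with $\beta=\Theta$, $T_0=\emptyset$ and $\theta=C_1\lambda$. By (2), $\|\Theta_k\|\ge\kappa\|V_k\|/\mathcal B$. So $w\le w_y$ if $C_2\ge4C_1\mathcal B/(\gamma\kappa)$. Work on the event of Lemma 1 for the resulting set $S\subseteq D(V)$.

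Suppose an iterate satisfies $F(T)\le f(\emptyset)+896\gamma^{-3}\theta^2w$, as the initial one does. Since $f(\emptyset)\le C$, (10) gives
$$m(T)\lambda^2\le C/C_1^2+Cs_y\lambda^2\le c_1$$
for $C_1$ large and $c$ small. By (8) and (10), the left side of (11) is at most $CC_1^{-2}(\theta^2|E|+F(T))$. Thus (11) holds for $C_1$ large, and Lemma 2 shows that the next iterate obeys the same bound on $F$.

The contraction therefore applies in every round, and
$$F(T_y)\le f(\emptyset)/n^2+C\theta^2w<\theta^2+C\theta^2w.$$
If $w=0$, (10) forces $T_y=S=D(V)$, and then $f(T_y)=0$. If $w\ge1$, then $F(T_y)\le C\theta^2w$. In both cases (7), (8) and (10) give
$$|T_y\triangle D(V)|\le Cw_y,\qquad f(T_y)\le Cw_y\lambda^2,\qquad\|\Theta^0-\Theta\|_F\le C\tau.\tag{12}$$
This proves part A. ∎

### Proof of part B

Condition on $O_2$, and assume (12) for both views. The constants $C$ below do not grow when $C_3$ is increased or $c$ is decreased. Since $\mathrm{Sig}(v_i)\le\sqrt{\mathcal B}$, condition (5) gives $\Delta/\delta\le\sqrt{\mathcal B}/C_3^2$.

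Use Lemma 2 with $\beta=\Theta z$ and $T_0=T_y$. By (4) and (5), the nonzero entries of $\beta$ are at least $\kappa C_3\theta/\mathcal B\ge4\theta/\gamma$ in absolute value. Hence $S=T_y\cup D(v_i)$ and $w=0$.

Call $T\supseteq T_y$ *admissible* if $F(T)\le f_\beta(T_y)$. This family does not depend on $O_3$ or $O_4$, and it contains $T_y$ and $S$. We have $f_\beta\le f$ and $\theta\ge\lambda$. So (7), (10) and (12) give, for every admissible $T$,
$$F(T)\le C\tau^2,\qquad m(T)+|T|\le Cs_y,\qquad\|P(T)-\Theta\|_F\le C\tau.\tag{13}$$
In particular, Lemma 1 covers all admissible sets.

**Step 1: the Gram matrices.** Let $g=\Gamma-\Sigma_y\Theta^0$, so that $\|g\|_F\le C\tau$. Define
$$R(T)=(\Theta-P(T))^T\Sigma_y(\Theta-P(T)).$$
Since $D(\Theta^0)\subseteq T$, the normal equations give
$$(\Theta^0)^T\Gamma+g^TP(T)=\Gamma^TP(T)=G_y-R(T).$$
Consequently $\hat G_y(T)-G_y+R(T)$ is the symmetric part of
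$$(\Theta^0)^T(\hat\Gamma-\Gamma)+(\hat g-g)^T\Theta+(\hat g-g)^T(P(T)-\Theta)+(\hat g_T)^T(\hat W(T)-W(T)).$$
The following bounds hold together with probability at least $1-Ce^{-t}$.

- By Fact 1, the first two terms have norm at most $C\sqrt{t/n}$.
- For the third term, apply Fact 1 with $x=t+2m(T)\log(eq)$. At most $q^m$ sets have $m(T)=m$. A union bound gives the bound $C\tau(\sqrt{t/n}+\lambda\sqrt{m(T)})$ for all admissible $T$.
- Fact 1 gives $\max_k\|(\hat g-g)_k\|\le C\lambda$, so $\|\hat g_T\|_F\le C\tau$ by (13). Condition on $O_3$ and apply Lemma 1 with $Z(T)=\hat g_T$. By (9), the fourth term obeys the same bound as the third.

We also keep (8) from this application of Lemma 1. Since $\lambda^2m(T)\le F(T)$, we obtain
$$\|\hat G_y(T)-G_y+R(T)\|\le C\big(\sqrt{t/n}+\tau\sqrt{F(T)}\big).\tag{14}$$

In the other view, apply the same argument to the single set $T_x$, taken as its own reference set. The corresponding matrix $R(T_x)$ has norm at most $Cw_x\lambda_x^2$ by (12). Hence $\|\hat G_x-G_x\|\le C\Delta$. The matrix $G_x$ has a bounded inverse, $\Delta$ is small, and $\|\hat H-H\|\le C\sqrt{t/n}$. Therefore
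$$\|\hat N-N\|\le C\Delta,\tag{15}$$
and the eigenvalues of $\hat N$ are bounded above and away from zero. The rest of the argument is deterministic.

**Step 2: the eigenvector.** Let $\ell_1\ge\dots\ge\ell_r$ be the generalized eigenvalues of $(\hat G_y(T),\hat N)$. By (13), $\|R(T)\|\le C\tau^2$. The Courant–Fischer formula and (13)–(15) give
$$|\ell_j-\Lambda_j^2|\le C(\Delta+\tau^2)\le\delta/\mathcal B.$$
For $j\ne i$ we have $|\Lambda_j^2-\Lambda_i^2|\ge2\delta/\mathcal B$, and hence $|\ell_j-\Lambda_i^2|\ge\delta/\mathcal B$.

Because $R(T)$ is positive semidefinite,
$$\|R(T)z\|^2\le\|R(T)\|\,z^TR(T)z=\|R(T)\|\,\mathcal Bf_\beta(T)\le C\tau^2F(T).$$
With (4), (14) and (15), this shows that the residual $\varrho=(\hat G_y(T)-\Lambda_i^2\hat N)z$ has norm at most $C(\Delta+\tau\sqrt{F(T)})$.

Expand $z=\sum_j\alpha_jb_j$ in an $\hat N$-orthonormal generalized eigenbasis. Then $b_j^T\varrho=\alpha_j(\ell_j-\Lambda_i^2)$, so $|\alpha_j|\le C\|\varrho\|/\delta$ for $j\ne i$. The algorithm does not depend on the sign of $\hat z(T)$. With the appropriate sign,
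$$\|\hat z(T)-z\|\le C\delta^{-1}\big(\Delta+\tau\sqrt{F(T)}\big).\tag{16}$$

**Step 3: contraction.** Write
$$\Phi(T)-W_\beta(T)=(\hat W(T)-W(T))\hat z(T)+W(T)(\hat z(T)-z).\tag{17}$$
Since $W(T)-\Theta=Q(P(T)-\Theta)$, the bounds (7), (12) and (13) give
$$\|W(T)_{T_y^c}\|_F\le\|P(T)-\Theta\|_F+\|\Theta_{T_y^c}\|_F\le C\tau.$$
For nonempty $E\subseteq T_y^c$, (8) and (16) now bound the left side of (11) by
$$C\lambda^2(|E|+m(T))+\frac{C\tau^2\Delta^2}{\delta^2}+\frac{C\tau^4}{\delta^2}F(T)\le C(C_3^{-2}+c^2)\big(\theta^2|E|+F(T)\big).$$
The last step uses (5), (10), $|E|\ge1$ and $\tau^2\le c\delta$. Thus (11) holds at every admissible set when $C_3$ is large and $c$ is small. By Lemma 2, all iterates are admissible and $F(\hat T)\le C/n^2<\theta^2$. By (10), $\hat T=S$.

**Step 4: thresholding.** As $S\supseteq D(\beta)$, we have $W_\beta(S)=\beta$ and $F(S)=0$. Then (8), (16) and (17) give
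$$\max_k|\Phi(S)_k-\beta_k|\le C(\lambda+\Delta/\delta)\le\theta.$$
The nonzero entries of $\beta$ exceed $4\theta$ in absolute value, so $\hat D=D(v_i)$.

**Known $\Sigma_x$.** The matrix $\hat G_x$ entered only through (15). Let $\Gamma_x=\Sigma_{xy}\hat V$, with empirical versions $\hat\Gamma_x'$ from $O_3$ and $\hat\Gamma_x''$ from $O_4$. Take for $\hat G_x$ the symmetric part of $(\hat\Gamma_x')^T\Sigma_x^{-1}\hat\Gamma_x''$. Before symmetrization its error is
$$(\hat\Gamma_x'-\Gamma_x)^T\Sigma_x^{-1}\Gamma_x+(\hat\Gamma_x')^T\Sigma_x^{-1}(\hat\Gamma_x''-\Gamma_x).$$
By Fact 1 this has norm at most $C(1+\|\hat\Gamma_x'\|_F)\sqrt{t/n}$. Cauchy–Schwarz and the sample covariance bound [15, Section 4.7] give
$$\|\hat\Gamma_x'\|_F^2\le\|\hat\Sigma_x\|\operatorname{tr}(\hat V^T\hat\Sigma_y\hat V)\le C(1+p/n).$$
Both bounds hold with probability at least $1-Ce^{-t}$. They yield (15) with $\Delta=\sqrt{t/n}+\sqrt{pt}/n$. ∎

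## Appendix C: Proof of Theorem 2

The following lemma is proved in Appendix E.

**Lemma 3.** *Under $\mathbb Q$, let $R\sim N(0,\Omega)$ and $Z\sim N(0,I_m)$ be independent. Fix $a$ with $a^T\Omega^{-1}a\le4$. Let $\mathbb P_h$ be the Gaussian law with the same marginals and $\operatorname{cov}(Z,R)=ha^T$. Let $h$ equal $\sqrt{\zeta/k}$ on a uniformly random $k$-subset of $[m]$, and zero elsewhere. If*
$$\zeta\le\min\Big\{\frac18,\ \frac{k\log(1+m/k^2)}{800n}\Big\},$$
*then $\mathrm{TV}(\mathbb E_h\mathbb P_h^n,\mathbb Q^n)\le0.06$.*

In each case we construct two mixtures over $\mathcal G(\sigma)$ with total variation distance at most $1/5$ and with no common value of $D(v_i)$. Any decoder then yields a test between them, so its maximal error is at least $2/5$.

For $\rho_1,\rho_2\le0.7$, let $\mathbb Q$ have identity marginal covariances and $\Sigma_{xy}=\rho_1e_1e_1^T+\rho_2e_2e_2^T$. If $\rho_1>\rho_2$, then $v_i=e_i$ and $\mathrm{Sig}(v_i)=1$. Put $R=(X_1,X_2,Y_1,Y_2)$, and let $X',Y'$ be the remaining coordinates. Both diagonal $2\times2$ blocks of $\Omega^{-1}$ equal $\operatorname{diag}(1/(1-\rho_j^2))\preceq2I$. So Lemma 3 applies when $a$ is a coordinate vector or $(0,0,1,1)^T$. With identity marginals, the canonical decomposition is the singular value decomposition of $\Sigma_{xy}$.

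### Proof of part A

The classes $\mathcal G(\sigma)$ grow as $\sigma$ decreases. It is therefore enough to treat each of the three terms, capped at one. The first hypothesis is always $\mathbb Q$.

*First term.* Take $(\rho_1,\rho_2)=(0.7,0.3)$. Under the alternative let $\operatorname{cov}(Y',X_i)=h$, with $k=1$ and $\zeta=\min\{1/16,\log(q-1)/(800n)\}$. Then $\Lambda_i^2=\rho_i^2+\zeta$, the gap exceeds $0.3$, and $v_i=(\rho_ie_i+\sqrt\zeta\,e_l)/\Lambda_i$ for some $l\ge3$. So $|D(v_i)|=2$ and $\mathrm{Sig}(v_i)\ge\sqrt\zeta$. Lemma 3 bounds the distance.

*Second term.* Take $(\rho_1,\rho_2)=(\frac12+2\delta,\frac12)$. Under the alternative add $b(e_1e_2^T+e_2e_1^T)$ to $\Sigma_{xy}$, where $b=\min\{\delta,c'/\sqrt n\}$. The correlations become $\frac12+\delta\pm\sqrt{\delta^2+b^2}$, which lie in $[0.47,0.66]$. The directions rotate by an angle $\phi$ with $\tan2\phi=b/\delta\le1$. Hence $D(v_i)=\{1,2\}$ and $\mathrm{Sig}(v_i)=\sin\phi\ge cb/\delta$. Both joint covariances have eigenvalues in $[0.3,1.7]$, so the Kullback–Leibler divergence of the samples is at most $Cnb^2$. For small $c'$, Pinsker's inequality bounds the distance by $1/5$.

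*Third term.* Keep the same $\rho_1,\rho_2$, so that $\rho_1^2-\rho_2^2\in[2\delta,3\delta]$. Under the alternative let
$$\operatorname{cov}(X',Y_1)=\operatorname{cov}(X',Y_2)=h.$$
Here $k$ attains $\psi(s_x,p)$ and $\zeta=\min\{\delta,\psi(s_x,p)/(800n)\}$. Then $|D(U)|=k+2\le s_x$, and the nonzero block of $\Sigma_{yx}\Sigma_{xy}$ is
$$\begin{pmatrix}\rho_1^2+\zeta&\zeta\\\zeta&\rho_2^2+\zeta\end{pmatrix}.$$
Its eigenvalues $\Lambda_1^2,\Lambda_2^2$ lie in $[1/4,1)$ and differ by at least $2\delta$, so $\Lambda_1-\Lambda_2\ge\delta$. Its eigenvectors are rotated by an angle $\phi$ with
$$\tan2\phi=\frac{2\zeta}{\rho_1^2-\rho_2^2}\in\Big[\frac{2\zeta}{3\delta},1\Big].$$
Hence $D(v_i)=\{1,2\}$ and $\mathrm{Sig}(v_i)\ge c\zeta/\delta$. Lemma 3 bounds the distance. ∎

### Proof of part B

Take $\rho_1=\rho_2=1/2$, and use $\mathbb Q$ only as a reference law. For $j=1,2$, let mixture $j$ have $\operatorname{cov}(Y',X_j)=h$, where $k$ attains $\psi(s_y,q)$ and $\zeta=2\delta$. Then $\Lambda_1^2=\frac14+2\delta$ and $\Lambda_2=\frac12$, so the gap is at least $\delta$. Also $|D(V)|\le s_y$ and $v_2=e_{3-j}$. By Lemma 3 each mixture is within $0.06$ of $\mathbb Q^n$, so the two are within $0.12$ of each other. ∎

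## Appendix D: Proof of Theorem 3

Write $\Sigma=\Sigma_{xy}=L\Lambda R^T$, where $L=\Sigma_xU$ and $R=\Sigma_yV$. Put $S_x=D(U)$ and $S_y=D(V)$. Since $U^TL_{S_x}=I_r$, we have $\sigma_r(L_{S_x})\ge\mathcal B^{-1/2}$. Likewise $\sigma_r(R_{S_y})\ge\mathcal B^{-1/2}$.

For the chosen sets, if $\sigma_r(\hat\Sigma_{I,J})>0$, Weyl's inequality gives
$$\sqrt{\mathcal B}\min\{\sigma_r(A_x),\sigma_r(A_y)\}\ge\sigma_r(\hat U^T\Sigma\hat V)\ge\sigma_r(\hat\Sigma_{I,J})-\|(\hat\Sigma-\Sigma)_{I,J}\|.\tag{18}$$
It suffices to bound the right side below by a positive constant.

### Proof of part A

By Fact 1 and a union bound, all feasible pairs satisfy $\|(\hat\Sigma-\Sigma)_{I,J}\|\le C\sqrt c$ with probability at least $1-Ce^{-t}$. Since $\sigma_r(\Sigma_{S_x,S_y})\ge\mathcal B^{-2}$, the right side of (18) is at least $\mathcal B^{-2}-2C\sqrt c$. ∎

### Proof of part B

A set of size at most $rm$ is a union of $r$ sets of size at most $m$. So there are at most $\exp(2rc_2n)$ pairs $(I,J)$ with $|I|,|J|\le rm$. By Fact 1, with probability at least $1-2e^{-c_2n}\ge1-2e^{-t}$, all of them satisfy
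$$\|(\hat\Sigma-\Sigma)_{I,J}\|\le\varepsilon:=C\sqrt{c_2}\le1.\tag{19}$$
If $m<p+q$, maximality shows that $y=n/(m+1)$ obeys $c_2y<\log(e(p+q)/n)+\log y$. Since $\log y\le c_2y/2+\log(2/c_2)$, it follows that
$$m\ge c'n/\log(e+(p+q)/n),\tag{20}$$
where $c'$ depends on $c_2$.

**Step 1: good seeds exist.** Choose $J^*\subseteq S_y$ of size $r$ to maximize the absolute determinant of the corresponding rows of $R$. By Cramer's rule, each row of $R_{S_y}$ is a combination of these rows with coefficients in $[-1,1]$. Hence $\sigma_r(R_{J^*})\ge(\mathcal Brs_y)^{-1/2}$. Let $I^\circ=\bigcup_{j\in J^*}I_j$.

Suppose $m<p$. By (19), the entries of column $j$ of $\hat\Sigma$ indexed by $I_j$ have Euclidean norm at most $\mathcal B+1$. Every other entry of that column is therefore at most $(\mathcal B+1)/\sqrt m$ in absolute value. Apply Fact 1 to the fixed block $S_x\times J^*$. With probability at least $1-2e^{-t}$,
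$$\|L_{S_x\setminus I^\circ}\|\le C\sqrt{s_y}\,\|\Sigma_{S_x\setminus I^\circ,J^*}\|\le C\sqrt{\frac{s_xs_y}m}+C\sqrt{\frac{s_y(s_x+t)}n}\le\frac1{2\sqrt{\mathcal B}}.$$
The last step uses (6), (20) and $s_y\lambda_y^2\le c$. If $m\ge p$, the left side is zero. In either case $\sigma_r(L_{I^\circ})\ge1/(2\sqrt{\mathcal B})$.

By symmetry, some union $J^\circ$ of $r$ sets $J_k$ has $\sigma_r(R_{J^\circ})\ge1/(2\sqrt{\mathcal B})$. Therefore
$$\sigma_r(\Sigma_{I^\circ,J^\circ})\ge1/(4\mathcal B^2).\tag{21}$$

**Step 2: each round gains one dimension.** We show by induction that $\sigma_l(\Sigma_{I,J})\ge\kappa_l$ after round $l$. The constants $\kappa_l>0$ depend on $\mathcal B$ and not on $c_2$.

Before round $l$, let $U',V'$ hold the leading $l-1$ left and right singular vectors of $\Sigma_{I,J}$. Put
$$M=U'^T\Sigma V',\qquad\Xi=\Sigma-\Sigma V'M^{-1}U'^T\Sigma.$$
For $l=1$, read $\Xi=\Sigma$ and $\det M=1$. The matrix $\Sigma-\Xi$ has rank less than $r$, so (21) gives $\|\Xi_{I^\circ,J^\circ}\|\ge1/(4\mathcal B^2)$.

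Partition $I^\circ\times J^\circ$ into at most $r^2$ rectangles, each contained in some $I_j\times J_k$. Some pair $(j,k)$ then has $\|\Xi_{I_j,J_k}\|\ge1/(4r^2\mathcal B^2)$. Let $a,b$ be the leading singular vectors of that block. The Schur determinant formula gives
$$\big|\det([U',a]^T\Sigma[V',b])\big|=|\det M|\,|a^T\Xi b|\ge\kappa_{l-1}^{\,l-1}/(4r^2\mathcal B^2),$$
with $\kappa_0=1$. Both $[U',a]$ and $[V',b]$ have norm at most $\sqrt2$, so this $l\times l$ matrix has norm at most $2\mathcal B$. Its smallest singular value is thus bounded below. It follows that $\sigma_l(\Sigma_{I\cup I_j,J\cup J_k})\ge2\kappa_l$ for a constant $\kappa_l>0$.

Choose $c_2$ so that $\varepsilon\le\min_l\kappa_l/4$. By (19), the pair selected by the algorithm has population singular value at least $2\kappa_l-2\varepsilon\ge\kappa_l$. This completes the induction. After round $r$, the right side of (18) is at least $\kappa_r-2\varepsilon\ge\kappa_r/2$. ∎

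## Appendix E: Proofs of Auxiliary Lemmas

### Proof of Lemma 1

**Step 1: one set and one direction.** We show that there is $c_0>0$ with the following property. For fixed $T$ with $|T|\log(eq)\le c_0n$, fixed $Z$ with $\|Z\|_F=1$, and $1\le x\le c_0n$,
$$\mathbb P\big(|\langle Z,\hat W(T)-W(T)\rangle|>C\sqrt{x/n}\big)\le3e^{-x}.\tag{22}$$

Let $J=\lceil\mathcal B^2\log(n/x)\rceil\le K$. We examine only the last $J$ steps of Refit. The projections ensure that $\|M^J\|_F\le2\mathcal B^3$, whatever happened earlier. For $j\le J$,
$$\frac{|T|+x+j}{n_j}\le C\,\frac{K|T|+K^2+J^2x}{n}.\tag{23}$$
The right side tends to zero uniformly as $c_0\to0$. Indeed, $n\ge1/c_0$ and $J^2x/n\le C(x/n)\log^2(en/x)$. Moreover, either $|T|\le\sqrt n$, or else $q>\sqrt n$ and $K|T|\le Cc_0n$.

Let $\Pi$ be the coordinate projection onto $T$, and let $\xi^j=(\hat\Gamma^j-\Gamma)-(\hat\Sigma_y^j-\Sigma_y)M^j$. Batch $j$ is independent of the bounded matrix $M^j$. Apply Fact 1 conditionally on $M^j$, at level $x+j$, and use (23). Outside an event of probability $\sum_j4e^{-x-j}\le3e^{-x}$, every $j\le J$ satisfies
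$$\|\Pi\xi^j\|_F\le1,\qquad|\langle(\Pi Q)^{j-1}Z,\xi^j\rangle|\le C(1-\gamma)^{j-1}j\sqrt{(x+j)/n}.$$
Since $W^j=QM^j+\eta\Gamma+\eta\xi^j$, on this event
$$\|\Pi W^j\|_F\le2\mathcal B^3(1-\gamma)+\sqrt{\mathcal B}+1\le2\mathcal B^3.$$
So the projection onto the ball is inactive for $j\le J$. We also have $W(T)=QP(T)+\eta\Gamma$ and $\Pi W(T)=P(T)$. Unrolling the recursion gives
$$\hat W(T)-W(T)=(Q\Pi)^{J-1}Q(M^J-P(T))+\eta\sum_{j=1}^J(Q\Pi)^{j-1}\xi^j.$$
The first term has norm at most $C(1-\gamma)^J\le Cx/n$. The inner product of the sum with $Z$ is at most $C\sqrt{x/n}$ in absolute value. This proves (22).

**Step 2: union bounds.** Let $m_0=\lfloor c_1/\lambda^2\rfloor\ge1$. Consider $m(T)=m\le m_0$ and $|E|=k\in[1,m_0]$. There are at most $q^{m+k}$ such pairs $(T,E)$. The unit sphere of matrices supported on $E$ has a $\frac12$-net of size at most $5^{rk}$.

Apply (22) to each net point with $x=t+C(m+k)\log(eq)$. This is allowed when $c_1$ is small compared with $c_0$. The failure probabilities sum to at most $Ce^{-t}$, which proves (8) for $|E|\le m_0$. A larger $E$ splits into at most $2|E|/m_0$ pieces of size at most $m_0$. Adding their bounds gives (8) in general.

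For (9), apply (22) to each of the $r^2$ entries with $x=t+2m(T)\log(eq)$, and sum the failure probabilities over $T$. ∎

### Proof of Lemma 2

Write $P=P_\beta(T)$, $W=W_\beta(T)$, $\omega_k=\|W_k\|$ and $\mu=\|\beta_{T^c}\|_F^2$. The rows of $\beta$ indexed by $S\setminus T$ have norm at least $4\theta/\gamma$. By (7),
$$\theta^2|S\setminus T|\le\gamma^2\mu/16\le f_\beta(T)/16.\tag{24}$$
Since $|T|-|S|=|T\triangle S|-2|S\setminus T|$, this proves (10). Also $F(T)\le\mu+\theta^2|T\setminus S|$.

**Step 1: descent.** Expand the quadratic loss around $P$ and use $\eta\Sigma_y\preceq I$. For every $M$,
$$\eta\|\Sigma_y^{1/2}(\beta-M)\|_F^2\le f_\beta(T)+\|M-W\|_F^2-\|W-P\|_F^2.$$
Take $M=W_{T'}$ and recall that $W-P=W_{T^c}$. This gives $F(T')\le F(T)-\sum_kd_k$. Here $d_k=\omega_k^2-\theta^2$ if $k$ is added, $d_k=\theta^2-\omega_k^2$ if $k$ is removed, and $d_k=0$ otherwise.

**Step 2: the effect of noise.** Put $\varepsilon_k=\|\Phi(T)_k-W_k\|$ and $E=\{k\notin T_0:\varepsilon_k>\theta/4\}$. Define
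$$h_k=(\omega_k^2-6\theta^2)_+\ \text{ for }k\notin T,\qquad h_k=(\theta^2/16-\omega_k^2)_+\ \text{ for }k\in T\setminus T_0.$$
For $k\notin T_0$ we have $d_k\ge h_k-81\varepsilon_k^21\{k\in E\}$. The table checks all cases; its last column uses $\theta<4\varepsilon_k$.

| Outcome for $k$ | If $k\notin E$ | If $k\in E$ |
|---|---|---|
| added | $\omega_k>7\theta/4$, so $d_k\ge h_k$ | $h_k-d_k\le\theta^2\le16\varepsilon_k^2$ |
| left out | $\omega_k\le9\theta/4$, so $h_k=0$ | $h_k\le(2\theta+\varepsilon_k)^2\le81\varepsilon_k^2$ |
| removed | $\omega_k\le3\theta/4$, so $d_k\ge h_k$ | $h_k-d_k\le\omega_k^2\le9\varepsilon_k^2$ |
| kept | $\omega_k>\theta/4$, so $h_k=0$ | $h_k\le\theta^2/16\le\varepsilon_k^2$ |

Since $\theta^2|E|\le16\sum_E\varepsilon_k^2$, hypothesis (11) implies $\sum_E\varepsilon_k^2\le2^{-14}\gamma^3F(T)$. Hence
$$\sum_kd_k\ge\sum_kh_k-\gamma^3F(T)/128.\tag{25}$$

**Step 3: the gain.** Let $D'=D(\beta)\setminus T$. Then
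$$\gamma\mu\le f_\beta(T)=\langle\beta-P,W-P\rangle=\langle\beta_{D'},W_{D'}\rangle\le\sqrt\mu\,\|W_{D'}\|_F.$$
As $|D'|\le|S\setminus T|+w$, (24) gives
$$\sum_{k\notin T}h_k\ge\gamma^2\mu-6\theta^2|D'|\ge\gamma^2\mu/2-6\theta^2w.$$

Next let $D''=T\setminus(T_0\cup D(\beta))$, so that $|D''|\ge|T\setminus S|-w$. On $D''$ we have $W_k=(P-\beta)_k$, so $\sum_{D''}\omega_k^2\le\mu/\gamma$ by (7). The $h_k$ are nonnegative, and therefore
$$\sum_{k\in T\setminus T_0}h_k\ge\frac{\gamma^3}4\sum_{k\in D''}\Big(\frac{\theta^2}{16}-\omega_k^2\Big)\ge\frac{\gamma^3\theta^2}{64}\big(|T\setminus S|-w\big)-\frac{\gamma^2\mu}4.$$
Add the two bounds and use $F(T)\le\mu+\theta^2|T\setminus S|$. This gives $\sum_kh_k\ge\gamma^3F(T)/64-7\theta^2w$. Together with (25) and Step 1, it proves the lemma. ∎

### Proof of Lemma 3

Let $b=\Omega^{-1/2}a$ and $\nu=\|b\|^2\le4$. After whitening $R$, the covariance of $\mathbb P_h$ is $I+\Xi_h$, where
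$$\Xi_h=\begin{pmatrix}0&hb^T\\bh^T&0\end{pmatrix},\qquad\|\Xi_h\|^2=\nu\zeta\le\frac12.$$
A Gaussian integral gives
$$\mathbb E_{\mathbb Q}\Big[\frac{d\mathbb P_h}{d\mathbb Q}\frac{d\mathbb P_{h'}}{d\mathbb Q}\Big]=\det(I-\Xi_h\Xi_{h'})^{-1/2}=(1-\nu h^Th')^{-1}.$$
For independent $h,h'$, let $L$ be the number of common support points, so that $h^Th'=\zeta L/k$. The moment generating function of the hypergeometric variable $L$ is at most that of $\mathrm{Bin}(k,k/m)$ [16, Theorem 4]. Using $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$, we obtain
$$1+\chi^2(\mathbb E_h\mathbb P_h^n,\mathbb Q^n)\le\mathbb Ee^{8n\zeta L/k}\le\exp\Big\{\frac{k^2}m\Big[\Big(1+\frac m{k^2}\Big)^{0.01}-1\Big]\Big\}\le e^{0.01}.$$
The total variation distance is therefore at most $\frac12\sqrt{e^{0.01}-1}<0.06$. ∎
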